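# Efron–Stein Inequalities on Dependency Graphs and Minimum Fill-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** On independent data, the Efron–Stein inequality turns stability of a learning algorithm into a bound on its variance. For a sample described only by a dependency graph $G$, existing bounds for general statistics require worst-case stability and have no matching lower bounds. We study statistics that change by at most $r$ in root mean square when any $r$ observations are withheld. Their largest possible variance lies between $\Phi(G)/C$ and $Cs(G)\Phi(G)$. Here $C$ is universal, $\Phi(G)$ counts the vertices and edges of a smallest chordal supergraph, and $s(G)$ is the largest number of pairwise nonadjacent neighbors of a vertex. This determines the variance up to constants on all graphs of bounded degree, and on the dependency graphs of finite-range fields and pairwise data. The result extends to unequal weights and to sub-Gaussian tails. It rests on a new duality between minimum fill-in and packings of brambles, which also yields a polynomial-time $O(\log^2 n)$-approximation of $\Phi(G)$ on every graph.

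## 1 Introduction

Dependency graphs are a standard model for learning from spatial, relational and pairwise data [15, 32]. Each vertex carries an observation, and disjoint groups of observations are independent whenever no edge joins them. Nothing is assumed about the strength of the dependence along edges.

Sums of such observations are well understood: coloring the graph splits a sum into sums of independent terms [15]. The output of a learning algorithm usually has no such decomposition. For independent data one then uses the inequalities of Efron and Stein [9] or McDiarmid [19], which require only that the output be stable.

Zhang, Liu, Wang and Wang [33] extended McDiarmid's inequality to dependency graphs. Their variance factor, the *forest complexity*, is linear in the sample size $n$ on trees, and they bound it by $O(n^{3/2})$ on the square grid. This leaves three questions. Is there an Efron–Stein inequality, requiring stability only on average? Which graph parameter gives the correct variance? Can that parameter be estimated efficiently?

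We make three contributions.

1. **An Efron–Stein inequality for every dependency graph** (Theorem 1). Single observations are replaced by the cliques of a chordal supergraph. The accompanying tail bound is never weaker than the forest complexity bound.
2. **The optimal variance, without logarithmic loss** (Theorem 4). On every graph and for all weights, some stable statistic has variance at least a universal constant times $\Phi$. The upper bound matches up to a constant times $s(G)$. On the square grid, the exact order is $n\log n$.
3. **An efficient algorithm** (Theorem 6). We approximate $\Phi$ within $O(\log^2 n)$ on all graphs. The guarantee of Agrawal, Klein and Ravi [1] is $O(\sqrt{\Delta}\log^4 n)$ for maximum degree $\Delta$. We know of no earlier polylogarithmic guarantee without a degree restriction.

The upper bound extends the leaves-to-root martingale of [33] to elimination orderings. The lower bound combines the brambles of Seymour and Thomas [27] with classical secret sharing [2, 14]. Its main difficulty is that fill-in accumulates over many scales, so that using one scale can lose a logarithm. We construct a packing of brambles at each scale and show that the packings together account for a constant fraction of $\Phi$.

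Section 2 gives the setting, Section 3 the variance bounds and Section 4 the algorithm. Section 5 lists what remains open. Related work, the scope of the lower bound and all proofs are in the appendices.

*Notation.* Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices. For $A\subseteq V$, $N(A)$ is the set of vertices outside $A$ with a neighbor in $A$. We write $G[A]$ for the induced subgraph and $G-A=G[V\setminus A]$. Connected sets are nonempty, and components are identified with their vertex sets. Two sets *touch* if they intersect or an edge joins them. For $\mu\in\mathbb R^V$, put $\mu(A)=\sum_{v\in A}\mu_v$. The vector $\mu 1_A$ equals $\mu$ on $A$ and zero elsewhere. The letter $C$ denotes a universal constant.

## 2 Statistical setting

Let $X=(X_v)_{v\in V}$ have coordinates in standard Borel spaces. We call $X$ *$G$-dependent* if $X_A$ and $X_{A'}$ are independent whenever $A$ and $A'$ do not touch.

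Let $Y=f(X)$ be square integrable with values in a separable Hilbert space, and write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. The effect of withholding the observations in $F\subseteq V$ is
$$\Delta_FY=Y-\mathbb E[Y\mid X_{V\setminus F}].$$
Fix weights $c_v>0$. We consider three forms of stability.

**Assumption 1.** One of the following holds.

- **(a) Mean-square differences.** $\mathbb E\|\Delta_FY\|^2\le c(F)^2$ for all $F$.
- **(b) Sub-Gaussian differences.** $Y$ is real and $\mathbb E[e^{\lambda\Delta_FY}\mid X_{V\setminus F}]\le e^{\lambda^2c(F)^2/2}$ for all $F$ and all $\lambda\in\mathbb R$.
- **(c) Bounded differences.** $\|f(x)-f(x')\|\le c(\{v:x_v\ne x'_v\})$ for all $x,x'$ in a set of full measure.

Condition (b) implies (a). Condition (c) implies $\|\Delta_FY\|\le c(F)$ almost surely, and hence (a) as well.

For independent observations it suffices to check (a) or (b) on singletons. Under dependence, groups are needed. For instance, if two adjacent vertices carry the same observation, withholding either one has no effect.

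**Elimination orderings.** Given a linear order $\prec$ on $V$, let $K_v$ be the component of $v$ in $G[\{u:u\preceq v\}]$. The *bag* of $v$ is
$$B_v=\{v\}\cup N(K_v).$$
Joining each $v$ to the rest of its bag gives the chordal graph produced by Gaussian elimination in this order [26]. Define
$$\Phi(G,c)=\min_{\prec}\sum_{v\in V}c_v\,c(B_v).\tag{1}$$
For unit weights we write $\Phi(G)$. It equals $n$ plus the least number of edges in a chordal supergraph of $G$, that is, $n+|E|$ plus the minimum fill-in.

**Induced stars.** Let $s(G)$ be the largest number of pairwise nonadjacent neighbors of a vertex, with $s(G)=1$ if there are no edges. This parameter is bounded on graphs of bounded degree, and also on many graphs of large degree. For fields on $\mathbb Z^d$ with any finite $\ell_\infty$-range of dependence, $s(G)\le2^d$. If the observations are indexed by $m$-element sets, adjacent when they overlap, then $s(G)\le m$.

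## 3 Variance of stable statistics

### 3.1 Efron–Stein-type inequality

For a set $I$ of consecutive vertices in an ordering, let $B(I)=\bigcup_{v\in I}B_v$. Define
$$\Gamma(G,c)=\min\sum_I c(B(I))^2,\tag{2}$$
where the minimum is over orderings and their partitions into consecutive blocks $I$.

**Theorem 1.** *Let $X$ be $G$-dependent. Fix an ordering and numbers $x_F\ge0$ with $\sum_{F\supseteq B_v}x_F\ge1$ for every $v$. Then every square integrable $Y=f(X)$ satisfies*
$$\operatorname{Var}Y\le\sum_{F\subseteq V}x_F\,\mathbb E\|\Delta_FY\|^2.\tag{3}$$
*Under Assumption 1(a), $\operatorname{Var}Y\le\Gamma(G,c)$. Under (b) or (c), for all $t>0$,*
$$\mathbb P(\|Y-\mathbb EY\|\ge t)\le2\exp\Big(-\frac{t^2}{2\Gamma(G,c)}\Big).\tag{4}$$

The proof is in Appendix D.1. If $G$ has no edges, then $B_v=\{v\}$ and (3) contains the classical Efron–Stein inequality.

To compare with [31, 32, 33], take a partition of $V$ whose quotient graph is a forest, and list children before parents. For each part $I$, the set $B(I)$ lies in the union of $I$ and its parent. Thus $\Gamma$ is at most the weighted forest complexity. For a real function satisfying (c), Hoeffding's lemma gives (b) with weights $c/2$, so (4) also recovers the constant in their exponent.

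### 3.2 A dual description of minimum fill-in

A *bramble* is a nonempty family of pairwise touching connected sets. A set $F$ *covers* a bramble if it meets every member. The *order* of the bramble is the least weight $c(F)$ of a cover.

Since $\Phi$ and $\Gamma$ are homogeneous in $c$, we may normalize so that $c_v\ge2$ for all $v$. Let $\mathcal K=\{1,2,4,\dots,k_{\max}\}$, where $k_{\max}$ is the least power of two that is at least $c(V)$.

For $k\in\mathcal K$, let $\varphi_k$ be the largest weight $c(Z)$ of a set $Z\subseteq V$ for which there are brambles $(\mathcal B_v)_{v\in Z}$, each of order greater than $k$, such that
$$c(\{v\in Z:F\text{ covers }\mathcal B_v\})\le c(F)\qquad\text{for all }F\subseteq V.\tag{5}$$
The choice $Z=\emptyset$ is allowed. The brambles $\{\{v\}\}$ show that $\varphi_1=c(V)$. Put
$$\Psi=\sum_{k\in\mathcal K}k\varphi_k.$$

**Proposition 2.** *For every graph and all weights $c_v\ge2$,*
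$$\Psi/4\le\Phi(G,c)\le6232\,\Psi,\qquad\Gamma(G,c)\le6232\,s(G)\,\Psi.$$

The proof is in Appendix D.2. The next lemma converts a packing of brambles into a statistic.

**Lemma 3.** *Let $\mathcal B_j$ be finitely many brambles, with masses $m_j\ge0$ satisfying*
$$\sum_{j:\,F\text{ covers }\mathcal B_j}m_j\le c(F)^2\qquad\text{for all }F.\tag{6}$$
*Put $m=\sum_jm_j$. There is a $G$-dependent sample with a statistic $Y\sim\mathcal N(0,m)$ satisfying Assumption 1(b). The same sample has a Euclidean-valued statistic $Y'$ satisfying (c), with $\|Y'-\mathbb EY'\|^2=m/4$ almost surely.*

### 3.3 The optimal variance

Let $\mathcal V(G,c)$ be the supremum of $\operatorname{Var}Y$ over all $G$-dependent samples and all statistics satisfying Assumption 1(a).

**Theorem 4.** *For every graph $G$ and all positive weights $c$,*
$$\frac{\Phi(G,c)}{C}\le\mathcal V(G,c)\le\Gamma(G,c)\le C\,s(G)\,\Phi(G,c).$$
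*The lower bound is witnessed by a Gaussian statistic satisfying (b), and also by a Euclidean-valued statistic satisfying (c). One may take $C=5\cdot10^4$.*

The proof is in Appendix D.4. The constant has not been optimized. Since one witness is Gaussian, the exponent in (4) is also optimal under (b), up to a factor $Cs(G)$.

Now consider a learner that returns a Hilbert-valued predictor $\widehat h_A$ from each subsample $X_A$. Call it *$\gamma$-stable* if
$$\mathbb E\|\widehat h_V-\widehat h_{V\setminus F}\|^2\le\gamma^2|F|^2\qquad\text{for all }F.$$
By the triangle inequality, this holds whenever deleting one point from any subsample changes the output by at most $\gamma$ in root mean square.

**Corollary 5.** *On a $G$-dependent sample, every $\gamma$-stable learner and every fixed target $h^*$ satisfy*
$$\mathbb E\|\widehat h_V-h^*\|^2\le\|\mathbb E\widehat h_V-h^*\|^2+C\,s(G)\,\gamma^2\Phi(G).$$
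*For every $G$, there are a $G$-dependent sample and a $\gamma$-stable learner with variance at least $\gamma^2\Phi(G)/C$.*

At the usual stability level $\gamma\asymp1/n$, the effective sample size is therefore $n^2/\Phi(G)$ whenever $s(G)$ is bounded. Classical results on sparse elimination [11, 13, 17] give the following exact orders.

| Dependency graph | $\Phi(G)$ | Effective sample size |
|---|---|---|
| $m$-dependent sequence, $1\le m<n$ | $mn$ | $n/m$ |
| Square grid | $n\log n$ | $n/\log n$ |
| Grid in fixed dimension $d\ge3$ | $n^{2-2/d}$ | $n^{2/d}$ |
| Bounded-degree expander | $n^2$ | $1$ |

The last three rows all have bounded chromatic number, so bounds for sums do not distinguish them.

## 4 Computing the bound

Computing $\Phi(G)$ exactly is NP-hard [30]. However, Theorem 1 holds with any ordering and blocks in place of the minimizer in (2), so an approximation suffices.

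**Theorem 6.** *A randomized algorithm, running in expected polynomial time on any graph with positive rational weights, always returns an ordering and consecutive blocks such that*
$$\sum_vc_v\,c(B_v)\le C\log^2(2n)\,\Phi(G,c),\qquad\sum_Ic(B(I))^2\le C\,s(G)\log^2(2n)\,\Phi(G,c).$$

The proof is in Appendix E. By Theorem 4, the resulting variance bound is within a factor $Cs(G)\log^2(2n)$ of the best valid one.

For a connected graph with unit weights, the first inequality gives an $O(\log^2n)$-approximation to the smallest chordal supergraph. This is the triangulation problem for graphical models, with the total number of edges as objective.

## 5 Conclusion

When induced stars have bounded size, the worst-case variance of a stable statistic has the same order as the size of an optimal triangulation. The lower bound and the algorithm hold on all graphs.

Two questions remain. First, Appendix B shows that the factor $s(G)$ in Theorem 4 cannot be reduced below order $\sqrt{s(G)}$, and we do not know the best power. Second, our witness under (c) is vector-valued. We have not determined the optimal order within the smaller class of real functions with worst-case bounded differences.

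## Appendix A. Related works

Janson's inequality for sums [15] was extended to functions that decompose over a fractional coloring [28], and to fractionally subadditive functions [24]. Paulin [22] treats subadditive functions and stronger forms of local dependence. Other results assume that the sample is generated from independent latent variables [7, 29].

The closest works are [31, 32, 33], which treat general functions with bounded differences using tree partitions. For independent data, average forms of stability go back to Rogers and Wagner [25]; see also [4]. Sub-Gaussian differences are studied in [16, 18].

Seymour and Thomas [27] characterize treewidth by the largest order of a single bramble. Proposition 2 is an approximate counterpart for fill-in. Sums of functions of bag sizes, as in (2), were studied in [3]. The number of *added* edges is a different objective from (1), and is approximated in [21].

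Our proofs borrow four techniques from graph algorithms:

- closure under lowest common ancestors [10], in Lemma 8;
- splitting into unbreakable pieces [8], in Lemma 9;
- separating the vertices of a previous solution [12], in Lemma 10;
- the random partition of [6], in Lemma 11.

For background on tensorization and on elimination trees, see [5] and [20].

## Appendix B. Scope of the work

| Hypothesis | Upper bound applies | Lower bound proved |
|---|---|---|
| Mean-square differences | yes | yes |
| Sub-Gaussian differences | yes | yes |
| Hilbert-valued bounded differences on a set of full measure | yes | yes |
| Real-valued bounded differences | yes | no |
| Bounded differences on the whole product space | yes | no |
| Stability under each deletion from each subsample | yes | no |

The lower bound concerns what the dependency graph alone implies. Further knowledge of the distribution can give smaller bounds.

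Some dependence on $s(G)$ is necessary. Let $q\ge4$ be a power of two, and use unit weights. Take a clique on $\mathbb F_q^2$. For each of the $q^3$ polynomials of degree at most two, add a vertex adjacent to the $q$ points of its graph. The result is chordal, with $\Phi(G)\le2q^4$ and $s(G)\le q^2+1$.

The singletons in the closed neighborhood of each added vertex form a bramble. Suppose $F$ covers $j$ of these brambles. Two polynomial graphs share at most two points. Hence $|F|\ge jq/2$ if $j\le q/2$, and $|F|\ge j+q^2/4$ otherwise. In both cases $|F|^2\ge jq^2/4$. Lemma 3 with masses $q^2/4$ gives variance $q^5/4\ge q\,\Phi(G)/8$.

## Appendix C. Key supporting lemmas and proofs

In this appendix $c_v\ge2$ for all $v$. Given a vector $0\le\mu\le c$, call $U\subseteq V$ a **$(\mu,b)$-cut** if every component $D$ of $G-U$ satisfies
$$\mu(D)+c(N(D))\le b.$$

**Lemma 7.** *Fix an ordering.*

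1. *Every $x\in N(K_v)$ satisfies $x\succ v$ and $K_v\subseteq K_x$. The relation $u\in K_v$ is the descendant relation of a rooted forest, where each vertex is its own descendant.*
2. *If $u\prec u'$ both belong to $B_v$, then $u'\in B_u$.*
3. *Every bramble is covered by some bag.*

*Proof.* An earlier vertex adjacent to $K_v$ would belong to $K_v$. If $u\prec v$ and $K_u$ touches $K_v$, then $K_u\subseteq K_v$. These two facts give the first assertion.

For the second, $K_v\subseteq K_u$, and $u'$ has a neighbor in $K_v$ but lies outside $K_u$.

For the third, take the first $v$ for which $K_v$ contains a member of the bramble. Such a $v$ exists, since a connected set with last vertex $u$ lies in $K_u$. Any member avoiding $B_v$ is connected and touches $K_v$, so it lies in $K_v\setminus\{v\}$. Its last vertex would then contradict the choice of $v$. ∎

**Lemma 8.** *Suppose a graph has an ordering whose bags have weight at most $w$. Given this ordering and a vertex set $A$, one can find in polynomial time a $(c1_A,6w)$-cut of weight at most $c(A)/2$.*

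*Proof.* Process the vertices in order. Mark $v$ if the set obtained from $K_v$ by removing $K_u$ for all previously marked $u$ contains more than $4w$ of the weight of $A$. These residual sets are disjoint for marked vertices, so at most $c(A)/(4w)$ vertices are marked.

Next, close the marked set under lowest common ancestors in the forest of Lemma 7. This at most doubles its size. The union $S$ of the marked bags therefore has weight at most $c(A)/2$.

Let $D$ be a component after deleting $S$, and let $t$ be its last vertex. Then $D\subseteq K_t$, and $t$ is unmarked. If $K_t$ contains no marked vertex, it is disjoint from $S$. In that case $c(A\cap D)\le4w$ and $N(D)\subseteq B_t$.

Otherwise, all marked vertices of $K_t$ lie in $K_u$ for a single marked $u\in K_t$. The connected set $D$ avoids $N(K_u)$ and contains $t\notin K_u$, so it does not touch $K_u$. Since $t$ was not marked, $c(A\cap D)\le4w$.

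Consider a neighbor $x$ of $D$. If $x\notin K_t$, then $x\in B_t$. If $x\in K_t$, then $x\in S\setminus K_u$. It therefore belongs to $N(K_{u'})$ for a marked descendant $u'$ of $x$. As $K_{u'}\subseteq K_u$, we get $x\in B_u$. Thus $c(N(D))\le2w$. ∎

The next lemma is the duality at a single scale.

**Lemma 9.** *For every $k\in\mathcal K$ and $0\le\mu\le c$, there is a $(\mu,19k)$-cut of weight at most $\varphi_k+\mu(V)/4$.*

*Proof.* **Step (I): Splitting into pieces.** We maintain a set $S$, initially empty, and a list of pieces, initially consisting of $V$. Put $\nu_v=c_v$ on $S$ and $\nu_v=\mu_v$ elsewhere.

Suppose a piece has a partition $P=A\cup W\cup A'$ with no edge between $A$ and $A'$, and
$$c(W)\le k,\qquad\nu(A)\ge6k,\qquad\nu(A')\ge6k.$$
Replace $P$ by $A\cup W$ and $A'\cup W$, and add $W$ to $S$. Repeat as long as possible.

At all times, each edge lies within some piece, and each vertex outside $S$ lies in exactly one piece. A split increases $\sum_P\nu(P)$ by at most $2k$. After $r\ge1$ splits there are $r+1$ pieces, each with $\nu(P)\ge6k$. Hence $6k(r+1)\le\mu(V)+2kr$. The process therefore stops, with
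$$c(S)\le rk\le\mu(V)/4.$$
For the final pieces, the sets $P^\circ=P\setminus S$ are disjoint, and every neighbor of a vertex of $P^\circ$ lies in $P$.

**Step (II): A bramble in each large piece.** If $\nu(P)\le19k$, set $Z_P=\emptyset$. Suppose now that $\nu(P)>19k$, and let $W\subseteq P$ have weight at most $k$. Then $\nu(P\setminus W)>18k$.

If every component of $G[P\setminus W]$ had $\nu$-mass below $6k$, some union of components would have mass in $[6k,12k)$, allowing another split. So some component $M_W$ has mass at least $6k$. The others have total mass below $6k$, again because no split is possible. Thus
$$\nu(P\setminus M_W)<7k.\tag{7}$$
Any two sets $M_W$ intersect, so they form a bramble $\mathcal M_P$. Its order exceeds $k$, since $M_{F\cap P}$ avoids $F$ whenever $c(F)\le k$.

**Step (III): An exchange argument.** Call a connected subset of $P^\circ$ *heavy* if it touches every member of $\mathcal M_P$, and *light* otherwise. Let $Z_P\subseteq P^\circ$ be a set of minimum weight meeting every heavy set.

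For $F\subseteq V$, let $L(F)$ be the union of the light components of $G[P^\circ\setminus F]$. A heavy set avoiding $F$ lies in a heavy component, and so avoids $L(F)$ too. Consequently,
$$\big(Z_P\setminus(F\cup L(F))\big)\cup(F\cap P^\circ)$$
also meets every heavy set. Minimality of $Z_P$ gives
$$c\big(Z_P\cap(F\cup L(F))\big)\le c(F\cap P^\circ).\tag{8}$$

For $v\in Z_P$, let $\mathcal B_v$ consist of $\mathcal M_P$ and all heavy sets containing $v$. This is a bramble of order greater than $k$. If $F$ covers it, then $v\in F\cup L(F)$.

Summing (8) over the disjoint sets $P^\circ$ proves (5) for $Z=\bigcup_PZ_P$. Hence $c(Z)\le\varphi_k$.

**Step (IV): The set $S\cup Z$ is a cut.** A component $D$ of $G-(S\cup Z)$ lies in one set $P^\circ$, and $N(D)\subseteq(S\cap P)\cup Z_P$. If $\nu(P)\le19k$, then $\mu(D)+c(N(D))\le\nu(P)\le19k$.

Otherwise $D$ is light, so it does not touch some $M_W$. Put $W'=N(M_W)\cap P\subseteq W$. No subset of $P\setminus(M_W\cup W')$ touches $M_W$, and therefore
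$$P^\circ\setminus M_W\subseteq W'\cup L(W').$$
By (8), $c(Z_P\setminus M_W)\le k$. Both $D$ and $N(D)$ avoid $M_W$, so (7) gives
$$\mu(D)+c(N(D))\le\nu(P\setminus M_W)+c(Z_P\setminus M_W)\le8k.\qquad∎$$

We now combine cuts at different scales into one ordering.

**Lemma 10.** *Let $\beta\ge1$ and $h_k\ge0$ for $k\in\mathcal K$, with $h_1\ge c(V)$. Suppose that, for every $k\in\mathcal K\setminus\{1\}$ and $A\subseteq V$, there is a $(c1_A,\beta k)$-cut of weight at most $h_k+c(A)/4$. Put $H=\sum_kkh_k$. Then some ordering and consecutive blocks satisfy*
$$\sum_vc_v\,c(B_v)\le328\,\beta H,\qquad\sum_Ic(B(I))^2\le328\,\beta\,s(G)H.$$
*They can be constructed in polynomial time from one such cut per scale.*

*Proof.* **Step (I): From small scales to large.** Set $U_1=V$. For $k=2,4,\dots,k_{\max}$, let $U_k$ be the assumed cut for $A=U_{k/2}$. Then
$$kc(U_k)\le kh_k+\tfrac12\cdot\tfrac k2\,c(U_{k/2}),$$
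and summing gives
$$\sum_kkc(U_k)\le2H.\tag{9}$$

We claim that $G-U_k$ has an ordering with bags of weight at most $2\beta k$. Define the level of $v\notin U_k$ as the largest scale $l<k$ with $v\in U_l$, and order by increasing level.

If $u\in B_v$ has level $l$, then the connected set $K_v\cup\{u\}$ avoids $U_{2l}$. So $u$ lies in the component of $v$ in $G-U_{2l}$. That component contains at most $2\beta l$ of the weight of $U_l$. Summing over $l\le k/2$ proves the claim.

Apply Lemma 8 in $G-U_k$ with $w=2\beta k$. A connected subset of this graph has neighbors of weight at most $\beta k$ in $U_k$. Thus, for each $A\subseteq V$, we obtain a set $S_k(A)$ such that
$$c(S_k(A))\le c(A)/2,\qquad U_k\cup S_k(A)\text{ is a }(c1_A,13\beta k)\text{-cut of }G.\tag{10}$$

**Step (II): From large scales to small.** Set $T_{2k_{\max}}=\emptyset$. Given $T_{2k}$, for each component $R$ of $G-T_{2k}$ let $J_R$ be the lighter of
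$$S_k(N(R))\cap R\qquad\text{and}\qquad S_k(T_{2k})\cap R.$$
Define
$$T_k=T_{2k}\cup U_k\cup\bigcup_RJ_R.$$

We first show that every component $R'$ of $G-T_k$ satisfies
$$c(N(R'))\le13\beta k.\tag{11}$$
Let $R\supseteq R'$ be its component in $G-T_{2k}$, and write $J_R=S_k(A)\cap R$. In either case $A\supseteq N(R)$. The set $R'$ lies in a component $D$ of $G-(U_k\cup S_k(A))$. A neighbor of $R'$ inside $D$ cannot belong to $R$, since it would then belong to $R'$. Hence $N(R')\subseteq N(D)\cup(A\cap D)$, and (10) gives (11).

The first candidate for $J_R$ controls its individual weight. By (11) at scale $2k$,
$$c(N(R))\le26\beta k,\qquad c(J_R)\le13\beta k.$$
Also $c(R\cap U_k)\le2\beta k$, because $R$ avoids $U_{2k}$. For $k=k_{\max}$, these three bounds hold because $N(R)=\emptyset$ and $c(V)\le k$. Therefore
$$Q_R:=(R\cap T_k)\cup N(R)\quad\text{satisfies}\quad c(Q_R)\le41\beta k.\tag{12}$$

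The second candidate controls the total weight: $\sum_Rc(J_R)\le c(T_{2k})/2$. Hence
$$kc(T_k)\le\tfrac34\cdot2k\,c(T_{2k})+kc(U_k).$$
Summing and using (9) yields
$$\sum_kkc(T_k)\le8H.\tag{13}$$

**Step (III): The ordering.** Since $T_1=V$, the nonempty sets $R\cap T_k$, over all scales $k$ and all components $R$ of $G-T_{2k}$, partition $V$. Take them as blocks, listed by increasing $k$.

For $v\in R\cap T_k$, every vertex up to $v$ lies outside $T_{2k}$, so $K_v\subseteq R$. Every later vertex lies in $T_k$. Thus $B_v\subseteq Q_R$, and (12) and (13) give the first bound.

A vertex of $T_{2k}$ is adjacent to at most $s(G)$ components of $G-T_{2k}$. At scale $k$ we therefore have
$$\sum_Rc(Q_R)\le c(T_k\setminus T_{2k})+s(G)c(T_{2k})\le s(G)c(T_k).$$
Together with (12) and (13), this gives the second bound. ∎

## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 1

Let $\mathcal F_v=\sigma(X_u:u\preceq v)$ and $\mathcal F_{v-}=\sigma(X_u:u\prec v)$. For an integrable $\zeta$, write
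$$d_v\zeta=\mathbb E[\zeta\mid\mathcal F_v]-\mathbb E[\zeta\mid\mathcal F_{v-}].$$

We claim that $d_v\zeta=0$ whenever $\zeta$ is a function of $X_{V\setminus B_v}$. Put $O=V\setminus(K_v\cup N(K_v))$ and $O'=\{u\in O:u\prec v\}$. Then $X_{K_v}$ and $X_O$ are independent, and $\mathcal F_v=\sigma(X_{K_v},X_{O'})$. For bounded real functions $g$ and $h$,
$$\mathbb E\big[g(X_{K_v\setminus\{v\}})h(X_O)\mid\mathcal F_v\big]=g(X_{K_v\setminus\{v\}})\,\mathbb E[h(X_O)\mid X_{O'}].$$
The right side is $\mathcal F_{v-}$-measurable. A monotone class argument, applied coordinatewise, proves the claim.

It follows that
$$d_vY=d_v(\Delta_FY)\qquad\text{whenever }B_v\subseteq F.\tag{14}$$
By orthogonality of martingale differences,
$$\sum_{v:\,B_v\subseteq F}\mathbb E\|d_vY\|^2\le\mathbb E\|\Delta_FY\|^2.$$
Multiplying by $x_F$ and summing proves (3). Giving weight one to $B(I)$ for each block $I$ shows that $\operatorname{Var}Y\le\Gamma$ under (a).

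For the tail bound, f $I$ is a block, put $Q=B(I)$, and let $\mathcal F^-$ and $\mathcal F^+$ be the sigma-fields just before and just after $I$. No vertex preceding $I$ lies in $Q$, so $\mathcal F^-\subseteq\sigma(X_{V\setminus Q})$. Summing (14) over $I$ gives
$$D_I:=\mathbb E[Y\mid\mathcal F^+]-\mathbb E[Y\mid\mathcal F^-]=\mathbb E[\Delta_QY\mid\mathcal F^+].$$

Under (b), Jensen's inequality gives $\mathbb E[e^{\lambda D_I}\mid\mathcal F^-]\le e^{\lambda^2c(Q)^2/2}$. Iterating over blocks and applying Chernoff's bound proves (4).

Under (c), $\|D_I\|\le c(Q)$. We use Pinelis's inequality [23, Theorem 3.5]: Hilbert-valued martingale differences with $\|D_i\|\le b_i$ satisfy
$$\mathbb P\Big(\Big\|\sum_iD_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ib_i^2}\Big).$$
This proves (4) in the remaining case. ∎

### D.2 Proof of Proposition 2

By Lemma 9, Lemma 10 applies with $\beta=19$ and $h_k=\varphi_k$. This gives both upper bounds.

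For the lower bound, fix an ordering attaining $\Phi$, and put $r(u)=\max\{c(B_v):u\in B_v\}$. By Lemma 7(3), each bramble of order greater than $k$ is covered by a bag, necessarily of weight greater than $k$. Thus $\{u:r(u)>k\}$ covers all such brambles. By (5), its weight is at least $\varphi_k$. Summing over dyadic $k$ gives
$$\Psi\le2\sum_uc_u\,r(u).$$

By Lemma 7(2), a bag containing $u$ lies in $B_u\cup\{u':u\in B_{u'}\}$. Hence $\sum_uc_u\,r(u)\le2\Phi$, and $\Psi\le4\Phi$. ∎

### D.3 Proof of Lemma 3

First consider one bramble. Draw a secret $\xi$ uniformly from $\mathbb R/\mathbb Z$. For each member $M$, draw shares $(\xi_{M,u})_{u\in M}$ uniformly subject to their sum being $\xi$, independently across members given $\xi$. Vertex $u$ receives all shares indexed by $u$.

A set containing a member determines $\xi$. Given $\xi$, any proper subset of the shares of a member consists of independent uniform variables. A set containing no member therefore has observations independent of $\xi$.

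Suppose $A$ and $A'$ do not touch. A member contained in $A\cup A'$ lies in just one of them, by connectedness. Since members touch, at most one of the two sets contains a member. Say $A'$ contains none. Then no member meeting $A'$ is contained in $A\cup A'$. Given $\xi$ and the shares in $A$, the shares in $A'$ are thus independent and uniform. This proves $G$-dependence.

Carry out this construction independently for each $\mathcal B_j$, and let $X_u$ collect all shares held by $u$. The sample is still $G$-dependent. Identify $\mathbb R/\mathbb Z$ with $[0,1)$, let $g$ be the standard normal quantile function, and put
$$Y=\sum_j\sqrt{m_j}\,g(\xi_j),\qquad Y'=\big(\sqrt{m_j}\,1\{\xi_j<1/2\}\big)_j.$$

The observations outside $F$ determine $\xi_j$ whenever $F$ does not cover $\mathcal B_j$. They are independent of the collection of remaining secrets. Thus $\Delta_FY$ is a centered Gaussian variable, independent of $X_{V\setminus F}$, whose variance is the left side of (6). This proves (b).

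If two valid arrays of shares agree outside $F$, their secrets can differ only for brambles covered by $F$. So (6) also gives (c) for $Y'$. Finally, coordinate $j$ of $Y'-\mathbb EY'$ has absolute value $\sqrt{m_j}/2$. ∎

### D.4 Proofs of Theorem 4 and Corollary 5

Normalize so that $c_v\ge2$. Theorem 1 and Proposition 2 give $\mathcal V\le\Gamma\le24928\,s(G)\Phi$.

For each $k\in\mathcal K$, take a family attaining $\varphi_k$, and give its bramble $\mathcal B_v$ mass $kc_v/2$. A set $F$ can cover a bramble of this family only if $k<c(F)$. By (5), the total mass covered by $F$ is at most
$$\sum_{k\in\mathcal K:\,k<c(F)}\frac k2\,c(F)\le c(F)^2.$$
Lemma 3 applies with $m=\Psi/2$. Its two statistics have variances $\Psi/2$ and $\Psi/8$, both at least $\Phi/49856$. This proves Theorem 4.

Conditional expectation minimizes mean-square error, so the output of a $\gamma$-stable learner satisfies (a) with $c\equiv\gamma$. The upper bound in Corollary 5 follows from the bias–variance decomposition. For its lower bound, take the Gaussian witness $Y$ for these weights and set $\widehat h_A=\mathbb E[Y\mid X_A]$. ∎

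## Appendix E. Proof of the approximation guarantee

Scale the weights so that the largest is $2n^2$, and round each up to an even integer. Every product $c_uc_v$ increases by at most $8n^2$. The objective in (1) contains at most $n^2$ products and is at least $4n^4$, so $\Phi$ increases by at most a factor of three. Both objectives in Theorem 6 are monotone in the weights. We may therefore assume integer weights in $[2,2n^2]$.

Put $L=4\sum_{i=1}^n1/i$.

**Lemma 11.** *Given rational $0\le\mu\le c$ and $b>0$, let $\mathrm{OPT}$ be the least weight of a $(\mu,b)$-cut. In expected polynomial time, one can find a $(\mu,4b)$-cut of weight at most $L\cdot\mathrm{OPT}$.*

*Proof.* **Step (I): Relaxation.** Minimize $\sum_uc_uz_u$ over variables $z_u,p^v_u,q^v_u\in[0,1]$, subject to the following constraints for each $v$:
$$p^v_v\ge1-z_v,\qquad q^v_u\le z_u\ \ (u\in V),\qquad\sum_u(\mu_up^v_u+c_uq^v_u)\le b,$$
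$$p^v_{u'}+q^v_{u'}\ge p^v_u\qquad\text{for all adjacent }u,u'.$$

A $(\mu,b)$-cut $U$ gives a feasible point with $z=1_U$. If $v$ lies in the component $D$ of $G-U$, take $p^v=1_D$ and $q^v=1_{N(D)}$. If $v\in U$, take both to be zero. Hence the optimal value is at most $\mathrm{OPT}$. Fix an optimal solution.

Let $d(v,u)$ be the least total of $z$ along a path from $v$ to $u$, counting both endpoints, and infinity if there is no path. The constraints imply $p^v_u\ge1-d(v,u)$.

For $\theta$ uniform in $(0,1/2]$, consider the set $\{u:p^v_u\ge\theta\}$. A vertex $u$ belongs to it with probability at most $2p^v_u$, and to its neighborhood with probability at most $2q^v_u$. By checking the distinct level sets, we find $R_v$ such that
$$\{u:d(v,u)\le1/2\}\subseteq R_v,\qquad\mu(R_v)+c(N(R_v))\le2b.\tag{15}$$

**Step (II): Rounding.** Following [6], draw a uniformly random ordering of $V$ and an independent $\rho$ uniform in $(0,1/2)$. Assign $u$ to the first center $v$ with $d(v,u)-z_u\le\rho$. One exists, since $v=u$ qualifies. Put $u$ in $U$ if its center satisfies $\rho<d(v,u)$.

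If $u\notin U$, its center qualifies for every neighbor of $u$. Adjacent vertices outside $U$ therefore have the same center. By (15), each component of $G-U$ lies in some $R_v$.

Fix $u$, and list the centers by increasing $d(v,u)$. The $i$th center can put $u$ in $U$ only if $\rho$ falls in an interval of length $z_u$ and that center comes first among the first $i$ in the random ordering. Hence $\mathbb P(u\in U)\le Lz_u/2$.

By Markov's inequality, $c(U)\le L\sum_uc_uz_u$ with probability at least $1/2$. Repeat until this holds.

**Step (III): Reducing the boundaries.** While some $v$ has $c(U\cap R_v)>c(N(R_v))$, replace $U$ by $(U\setminus R_v)\cup N(R_v)$. The integer $c(U)\le2n^3$ decreases at each step. Each new component lies in $R_v$ or in an old component, so all components remain inside sets from (15).

At termination, a component $D\subseteq R_v$ has $N(D)\subseteq N(R_v)\cup(U\cap R_v)$. Thus
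$$\mu(D)+c(N(D))\le\mu(R_v)+2c(N(R_v))\le4b.\qquad∎$$

**Proof of Theorem 6.** Given $k$ and $A$, apply Lemma 11 with $\mu=c1_A/L$ and $b=19k$. By Lemma 9, the output has weight at most $L\varphi_k+c(A)/4$. It is also a $(c1_A,76Lk)$-cut.

Lemma 10 now applies with $h_k=L\varphi_k$ and $\beta=76L$. Its construction does not require knowing $\varphi_k$, and there are $O(\log(2n))$ scales. Proposition 2 gives $H=L\Psi\le4L\Phi$, and both bounds follow. ∎
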